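# What Pre-Training Data Adds to a Pre-Trained Model: Matching Bounds for Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning can start from a pre-trained model alone, or it can also keep the pre-training data. We determine how many target samples the second option saves under the assumptions of Liu et al. [1]. The target risk is $L$-smooth and satisfies the Polyak–Łojasiewicz (PL) condition with parameter $\mu$, and its gradient is within $\Delta$ of the pre-training gradient. Each target sample provides one stochastic gradient. When the gradient noise is at least $\Delta$, unlimited pre-training data reduces the minimax number of samples needed for excess risk $\varepsilon\lesssim\Delta^2/\mu$ by a factor of order

$$\exp\Big(\Theta\big(\sqrt{\mu\varepsilon\log(L/\mu)}\,/\,\Delta\big)\Big).$$

The upper bound comes from extrapolating the fine-tuning trajectory at every scale. The lower bound holds for all randomized algorithms and matches the order of the exponent throughout this range. The same proofs give the corresponding rate for finding stationary points of smooth functions with bounded gradients.

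## 1 Introduction

Liu et al. [1] proposed reusing pre-training data during fine-tuning. They support the proposal with two excess risk bounds for stochastic gradient descent (SGD), one with reuse and one without. A comparison of upper bounds, however, cannot show that the data contains anything useful that the pre-trained model does not.

There is a reason to suspect that it does not. The only link between the two tasks is that their gradients differ by at most $\Delta$. At the pre-trained model, the target gradient already has norm at most $\Delta$. From there on, the error in the pre-training gradient can exceed the gradient it is meant to approximate.

This work asks how many target samples the best algorithm with the pre-training *data* saves over the best algorithm with only the pre-trained *model*. With $\kappa=L/\mu$, the answer is governed by

$$\beta=\frac{\sqrt{\mu\varepsilon\log\kappa}}{\Delta}.$$

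Our contributions are as follows.

- We give a fine-tuning method that uses the pre-training data to save a factor $e^{\Omega(\beta)}$. It goes below the lower bound that holds without the data.
- We show that no algorithm saves more than a factor of order $e^{O(\beta)}$, even if it knows the pre-training risk exactly. The proof uses a new family of hard functions with a prescribed ratio between their largest and smallest slopes.
- We determine, up to constants in the exponent, how a bound on the gradient changes the complexity of smooth nonconvex optimization.

## 2 Related Work

The closest work is [1]. It bounds the excess risk of ordinary fine-tuning by $O(\log(n\Delta^2)/n)$. For a mixed objective with target weight $\alpha$, its bound is $O(\alpha\log(n\Delta^2/\alpha)/n+(1-\alpha)\delta^2)$, where $\delta$ measures the gradient error of the reused data. This expression is concave in $\alpha$, so it certifies no gain over the better extreme. Chayti and Karimireddy [2] obtain gains from an auxiliary objective with a similar Hessian, which we do not assume. Statistical accounts of transfer under other assumptions include [3, 4].

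Without auxiliary data, the complexity of PL optimization is well understood. Gradient descent converges linearly [5], and Yue, Fang and Lin [6] show that it is optimal among deterministic methods. Masiha, Kiyavash and Thiran [7] prove that the term $L\sigma^2/(\mu^2\varepsilon)$ in the SGD rate is necessary, where $\sigma^2$ is the gradient variance. Heavy-tailed noise is treated in [8]. Our Lemma 1 is a variant of these results in which the initial point must minimize a pre-training risk. Theorem 1 is the new result.

For stationary points, the rates of gradient descent and SGD [9] are optimal over all smooth functions [10, 11]. The hard functions in those papers have gradients polynomially larger than the target accuracy, so they do not determine the effect of a gradient bound. Tight bounds for Lipschitz functions such as [12] concern nonsmooth objectives and a relaxed notion of stationarity.

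We borrow several tools. Repeating a successful displacement is the pattern move of Hooke and Jeeves [13]. The principle that a curve of bounded length is nearly straight at most scales underlies Jones's work [14]. Gated chains, random rotations and Bernoulli hiding of the next coordinate come from [10, 11]. The Lipschitz and Moreau envelopes are classical [15].

## 3 Main Results

### 3.1 Theoretical Understanding

**Preliminary.** Let $F$ be the target risk, $F_*$ its minimum and $G$ the pre-training risk. We use the four assumptions of [1], restated in Appendix A. Each target sample provides one unbiased gradient of $F$, with variance at most $\sigma^2$, at a point of the learner's choice.

Let $n_{\rm model}$ be the minimax number of samples needed for expected excess risk $\varepsilon$ when the learner receives a global minimizer $\theta_p$ of $G$. Let $n_{\rm data}$ be the same number when the learner receives the function $G$, which models unlimited pre-training data. The dimension is unrestricted and computation is not charged.

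Since $\theta_p$ has excess risk at most $\Delta^2/(2\mu)$, we consider $\varepsilon\lesssim\Delta^2/\mu$. Put

$$n_0=\kappa\Big(1+\frac{\sigma^2}{\mu\varepsilon}\Big).$$

The informal statements assume $\sigma\ge\Delta$. The formal versions cover every $\sigma\ge0$.

**Value of Pre-trained Model.** With the model alone, ordinary fine-tuning is optimal.

**Lemma 1 (Informal).** $n_{\rm model}=\Theta(n_0)$.

Thus the weak dependence on $\Delta$ found in [1] belongs to the problem itself. In this range, a smaller domain gap does not reduce the order of the sample size.

**Value of Pre-training Data.** With the data, the domain gap enters exponentially.

**Theorem 1 (Informal).** $n_{\rm data}=\Theta(n_0)\cdot e^{-\Theta(\beta)}$.

For $\varepsilon\le\Delta^2/(\mu\log\kappa)$, the data saves only a constant factor. For a fixed-factor improvement on the guarantee of the pre-trained model, it saves $\exp(\Theta(\sqrt{\log\kappa}))$. This is more than any power of $\log\kappa$ and less than any power of $\kappa$.

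The theorem also quantifies data selection. If a selected subset has a smaller gap $\Delta$, the logarithm of the saving grows in proportion to $1/\Delta$, as long as $\varepsilon\lesssim\Delta^2/\mu$.

### 3.2 The Proposed Extrapolation Strategy

The method uses two primitives. A *move* displaces a point by at most $h$. A *score* $S(z)$ is a rescaled estimate of the objective, computed once for each point produced.

Fix a depth $J\ge1$ and a number $D\ge1$, and put $\eta=1/(10D\sqrt J)$. A passage from $z$ to $y$ that has used $K$ moves *passes the level-$j$ test* if

$$\frac{S(z)-S(y)}{2^j}\ \ge\ \frac12-\frac{j}{4J}+\frac14\left(\frac{\|y-z\|^2}{4^jh^2}+\frac{(1+\eta)^jK^2}{4^j}\right).\tag{1}$$

Define a recursive procedure.

- $\mathrm{Leap}(0,z)$ makes one move, to $z^+$. If $S(z)-S(z^+)\ge1$, it returns $z^+$. Otherwise the entire recursion *halts* with output $z$.
- $\mathrm{Leap}(j+1,z)$ computes $z'=\mathrm{Leap}(j,z)$. If the passage from $z$ to $2z'-z$ passes the level-$(j+1)$ test, it returns $2z'-z$. Otherwise it returns $\mathrm{Leap}(j,z')$.

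An accepted extrapolation replaces a whole recursive call. For a Lipschitz objective, a rejected extrapolation shows that the path is about to bend. The bend shortens the total displacement, and this pays for the growing weight on $K$ in (1).

### 3.3 Computation of Moves and Scores

The target risk need not be Lipschitz. The role of the pre-training data is to supply a Lipschitz substitute. Define

$$\widetilde G(z)=\min_y\{G(y)+2\Delta\|y-z\|\},\qquad \Phi=\widetilde G+(F-G)-F_*,\tag{2}$$

and let $\pi(z)$ be a measurably chosen minimizer. Computing $\widetilde G$ and $\pi$ uses no target samples.

A move consists of $B$ steps, each of length at most $\ell=h/B$. A step from $z$ first computes $y=\pi(z)$.

- If $\|y-z\|\ge\ell/2$, it travels a distance $\ell/2$ toward $y$.
- Otherwise it goes to $y-\frac\ell2\,\hat g/\|\hat g\|$, where $\hat g$ is a mini-batch target gradient at $y$. Any unit direction is used if $\hat g=0$.

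For scores, fix a base point $z_0$, draw $\bar z$ uniformly on the segment $[z_0,z]$, and query a target gradient $g$ there. Then

$$\widetilde G(z)-\widetilde G(z_0)+\langle g-\nabla G(\bar z),z-z_0\rangle\tag{3}$$

has mean $\Phi(z)-\Phi(z_0)$ and variance at most $(\sigma^2+\Delta^2)\|z-z_0\|^2$.

## 4 Conclusion

Under the assumptions of [1], pre-training data is worth more than the pre-trained model, by a factor whose exponent we determine up to constants. The result concerns information. Evaluating $\pi$ is a global optimization problem, the constants are large, and we make no empirical claim. The lower bounds use high dimension and the stochastic oracle model of [7, 11]. They do not cover learners who can inspect the whole loss function of a sample, a distinction studied in [17].

## References

[1] Z. Liu, Y. Xu, Y. Xu, Q. Qian, H. Li, X. Ji, A. B. Chan, R. Jin. Improved fine-tuning by better leveraging pre-training data. arXiv:2111.12292.

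[2] E. M. Chayti, S. P. Karimireddy. Optimization with access to auxiliary information. *TMLR*, 2024.

[3] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[4] K. Fukuchi, R. Hataya, K. Matsui. Provable target sample complexity improvements as pre-trained models scale. arXiv:2602.04233.

[5] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[6] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551.

[7] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[8] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990.

[9] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

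[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[11] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[12] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

[13] R. Hooke, T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *J. ACM*, 1961.

[14] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.

[15] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[16] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[17] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

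## Appendix A. Detailed Generalization Analysis

An instance consists of continuously differentiable functions $F,G:\mathbb R^d\to\mathbb R$ and an oracle, subject to the following assumptions.

**Assumption 1 (Domain gap).** $\|\nabla F(\theta)-\nabla G(\theta)\|\le\Delta$ for all $\theta$.

**Assumption 2 (Oracle).** A query $\theta$ draws a fresh sample $\xi$ and returns a vector $g(\theta;\xi)$ with mean $\nabla F(\theta)$ and $\mathrm E\|g(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 4 (PL condition).** $F$ has a minimum $F_*$, and $2\mu(F-F_*)\le\|\nabla F\|^2$ everywhere.

The numbers $n_{\rm model}$ and $n_{\rm data}$ are the least query budgets with which a randomized algorithm, knowing the parameters, achieves $\mathrm EF(\hat\theta)-F_*\le\varepsilon$ on every instance. For $n_{\rm model}$ we consider only instances in which $G$ has a minimizer.

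The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. The next two statements assume $\kappa\ge C$ and $0<\varepsilon\le c\Delta^2/\mu$.

**Lemma 2 (Formal Version of Lemma 1).**

$$c\,n_0\le n_{\rm model}\le C\Big(n_0+\kappa\log\frac{\Delta^2}{\mu\varepsilon}\Big).$$

**Theorem 2 (Formal Version of Theorem 1).**

$$c\,n_0e^{-C\beta}\le n_{\rm data}\le C\Big(n_0e^{-c\beta}+\kappa\max\{0,\log(1/\beta)\}\Big).$$

The logarithmic term in Theorem 2 vanishes for $\beta\ge1$. Both logarithmic terms are absorbed when $\sigma\ge\Delta$. We do not prove that they are necessary for smaller $\sigma$.

**Corollary 1 (Bounded gradients).** *Consider $L$-smooth, $M$-Lipschitz functions with $F(0)-\inf F\le A$, under Assumption 2. Suppose that $\varepsilon\le cM$ and $N_*:=LA/\varepsilon^2\ge C$, and put $\beta_*=(\varepsilon/M)\sqrt{\log N_*}$. The minimax number of queries for $\mathrm E\|\nabla F(\hat\theta)\|\le\varepsilon$ lies between*

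$$cN_*(1+\sigma^2/\varepsilon^2)e^{-C\beta_*}\quad\text{and}\quad CN_*(1+\sigma^2/\varepsilon^2)e^{-c\beta_*}.$$

### A.1 Proofs

#### A.1.1 Proof of the Upper Bounds

**Ordinary fine-tuning.** An SGD step with learning rate $1/L$ and batch size $b$ satisfies

$$\mathrm EF(\theta^+)-F_*\le(1-1/\kappa)(F(\theta)-F_*)+\sigma^2/(2Lb).$$

So $\lceil2\kappa\rceil$ steps with $b=1+\lfloor\sigma^2/(\mu a)\rfloor$ reduce the expected excess risk from $2a$ to $a$. Repeated halving from $a_0\ge\varepsilon$ to $\varepsilon$ costs

$$C\big(n_0+\kappa\log(a_0/\varepsilon)\big).\tag{4}$$

Since $\|\nabla F(\theta_p)\|\le\Delta$, we may take $a_0=\Delta^2/(2\mu)$. This proves the upper bound in Lemma 2.

**Lemma 3.** *Suppose that all scored points $y,y'$ satisfy*

$$|S(y)-S(y')|\le\frac Dh\|y-y'\|+\frac1{2J},\qquad S(z_0)-S(y)<\frac{2^J}4.$$

*Then $\mathrm{Leap}(J,z_0)$ halts after at most $C2^Je^{-\sqrt J/(40D)}$ moves.*

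*Proof.* A completed level-$j$ call displaces its input by at most $2^jh$. We show by induction that it passes (1). At level $0$, the right side of (1) is at most $1$. At level $j+1$, an accepted extrapolation passes by definition.

Suppose the extrapolation is rejected and both subcalls complete. Write their displacements as $2^jhv$ and $2^jhv'$, with $\|v\|,\|v'\|\le1$. Let $w,w'$ be their move counts multiplied by $(1+\eta)^{j/2}2^{-j}$. Put

$$t=\|v-v'\|,\qquad \bar w=\frac{w+w'}2,\qquad E=\frac{\|v\|^2+\|v'\|^2+w^2+w'^2}2.$$

By induction, the total score decrease divided by $2^{j+1}$ is at least $\frac12-\frac j{4J}+\frac E4$.

The extrapolated point is at distance $2^jht$ from the actual endpoint. Its normalized decrease is therefore at least $\frac12-\frac{j+1}{4J}+\frac E4-\frac{Dt}2$. Since it was rejected,

$$E-2Dt<\|v\|^2+(1+\eta)w^2/4.$$

Using $\|v\|^2-\|v'\|^2\le2t$ and $\eta\le1/10$, we get $w^2/8+w'^2/2\le3Dt$. By Cauchy–Schwarz, $\bar w^2\le10Dt$.

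The parallelogram law gives $E\ge\|\frac{v+v'}2\|^2+\frac{t^2}4+\bar w^2$. Hence the actual endpoint passes the level-$(j+1)$ test with margin at least

$$\frac14\Big(\frac1J+\frac{t^2}4-\eta\bar w^2\Big)\ge\frac14\Big(\frac1J+\frac{t^2}4-\frac t{\sqrt J}\Big)=\frac14\Big(\frac1{\sqrt J}-\frac t2\Big)^2\ge0.$$

This completes the induction.

Completed calls decrease the score, so every call starts at score at most $S(z_0)$. A completed level-$J$ call would decrease the score by at least $2^J/4$, which is impossible. The recursion therefore halts.

By (1), a completed level-$j$ call uses at most $2^{J/2}(2/(1+\eta))^{j/2}$ moves. The work done at the halt consists of one failed move and at most one completed call at each level $j<J$. The geometric sum is at most $C2^J(1+\eta)^{-J/2}\le C2^Je^{-J\eta/4}$. ∎

**Properties of $\Phi$.** The function $F-G$ is $\Delta$-Lipschitz and $F\ge F_*$. So the objective in (2) is coercive and its minimum is attained. The function $\widetilde G\le G$ is $2\Delta$-Lipschitz, so $\Phi$ is $3\Delta$-Lipschitz. Moreover,

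$$0\le F(\pi(z))-F_*\le\Phi(z)\le F(z)-F_*,\qquad F(\pi(z))-F_*\le\frac{9\Delta^2}{2\mu}.\tag{5}$$

The lower bound on $\Phi$ follows by comparing $F-G$ at $z$ and at $\pi(z)$. For the last bound, minimality gives $\|\nabla G(\pi(z))\|\le2\Delta$, and Assumptions 1 and 4 apply.

**One phase.** Let $\Delta/(3\sqrt{\log\kappa})\le\lambda\le2\Delta$, and suppose $\Phi(z_0)\le4\lambda^2/\mu$. We run $\mathrm{Leap}(J,z_0)$ with

$$J=\Big\lfloor\frac{\log_2\kappa}{10}\Big\rfloor,\quad\gamma=\frac\lambda{16},\quad D=\frac{3\Delta}\gamma,\quad h=\frac{512\lambda}{\mu2^J},\quad B=\Big\lceil\frac{hL}\lambda\Big\rceil,$$

and batch size $1+\lfloor16\sigma^2/\lambda^2\rfloor$. We claim that, with probability at least $1-C\kappa^{-1/10}$, it halts at a point with $\Phi\le2\lambda^2/\mu$ after at most

$$C\kappa(1+\sigma^2/\lambda^2)\exp\big(-c\lambda\sqrt{\log\kappa}/\Delta\big)\tag{6}$$

queries.

The score is the average of $\lceil16J^2\,16^J(\sigma^2+\Delta^2)/\gamma^2\rceil$ fresh copies of (3), divided by $\gamma h$. At most $2^{J+1}$ points are scored, all within $2^Jh$ of $z_0$. By Chebyshev's inequality, conditionally on the past, each score has error above $1/(4J)$ with probability at most $4^{-J}$. If no such error occurs, the hypotheses of Lemma 3 hold, because $\Phi\ge0$ and $\Phi(z_0)/(\gamma h)\le2^J/8$. All scores together cost at most $C\sqrt\kappa(\log\kappa)^3(1+\sigma^2/\lambda^2)$ queries, which is within (6).

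Now consider a move starting where $\Phi>2\lambda^2/\mu$. We show that each of its steps decreases $\Phi$ by at least $\lambda\ell/4$ in conditional expectation.

A step toward $\pi(z)$ decreases $\widetilde G$ by at least $\Delta\ell$ and increases $F-G$ by at most $\Delta\ell/2$. This suffices, since $\lambda\le2\Delta$.

In a gradient step, $y=\pi(z)$ is within $h$ of the start of the move. For large $\kappa$ we have $3\Delta h\le\lambda^2/\mu$. Thus $F(y)-F_*\ge\Phi(y)\ge\lambda^2/\mu$, and $\|\nabla F(y)\|\ge\sqrt2\lambda$. Also,

$$\langle\nabla F(y),\hat g/\|\hat g\|\rangle\ge\|\nabla F(y)\|-2\|\hat g-\nabla F(y)\|,\qquad \mathrm E\|\hat g-\nabla F(y)\|\le\lambda/4.$$

By (5), smoothness and $\ell\le\lambda/L$, the expected decrease of $\Phi$ is at least

$$\frac\ell2\Big(\sqrt2\lambda-\frac\lambda2\Big)-\frac{L\ell^2}8\ge\frac{\lambda\ell}4.$$

The conditional expected decreases thus sum to at least $4\gamma h$, and each step changes $\Phi$ by at most $3\Delta\ell$. By Chebyshev's inequality for the martingale part, the move decreases $\Phi$ by at least $2\gamma h$, except with probability $D^2/(4B)$. With accurate scores, such a move does not cause a halt.

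The total failure probability is at most $2^{J+1}4^{-J}+2^JD^2/(4B)\le C\kappa^{-1/10}$. Outside this event, the halt occurs where $\Phi\le2\lambda^2/\mu$. Lemma 3 and $2^JB\le C\kappa$ give (6).

**All phases.** Suppose $\beta\ge1$. Start at $\pi(0)$ and run phases with $\lambda^2=2\Delta^2,\Delta^2,\Delta^2/2,\dots$. The first phase is valid by (5). Stop after the first phase with $\lambda^2\le\mu\varepsilon/4$, and output $\pi(z)$, where $z$ is its result. If a phase exceeds its budget (6) or returns without halting, output $\pi(0)$ instead.

The last phase has $\lambda^2>\mu\varepsilon/8\ge\Delta^2/(8\log\kappa)$. So every $\lambda$ is in the permitted range, and there are $O(\log\log\kappa)$ phases. If all succeed, the excess risk is at most $\varepsilon/2$. By (5), failures contribute at most

$$C\kappa^{-1/10}(\log\log\kappa)\frac{\Delta^2}\mu\le\frac{\Delta^2}{2\mu\log\kappa}\le\frac\varepsilon2.$$

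The total cost is at most $Cn_0\sum_{i\ge0}e^{-c\beta2^{i/2}}\le Cn_0e^{-c\beta}$.

If $\beta<1$, first reach expected excess risk $\Delta^2/(\mu\log\kappa)=\varepsilon/\beta^2$ in this way, and then use (4). This proves the upper bound in Theorem 2. ∎

#### A.1.2 Construction of the Hard Function

We first describe the idea. The function $\min_r\{\lambda r+D\|x_{>r}\|\}$ is $D$-Lipschitz, and it is large only when many coordinates have been discovered. Its gradient can spread over $m$ nearly orthogonal scales and shrink to $D/\sqrt m$. Adding $k\approx\sqrt m/D$ copies with geometrically spaced rates $\lambda$ restores a constant slope, and costs a factor $2^k$ in the lower bound. A constraint on how the copies share scales keeps the Lipschitz constant $O(D)$.

The auxiliary symbols of A.1.1 are now reused. Let $N$ exceed a large absolute constant, and set

$$m=\lfloor\tfrac32\log_2N\rfloor,\qquad T=2^m,\qquad 1\le D\le\sqrt m,\qquad k=\lceil\sqrt m/D\rceil+1.$$

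Define rates $\lambda_j=8\cdot2^{k-j}$ for $1\le j\le k$, and $\lambda_{k+1}=8$. Then $\sum_{i\ge j}\lambda_i=2\lambda_j$ for $j\le k$. Their total is $\Lambda=8\cdot2^k=N^{o(1)}$. For large $N$,

$$(\Lambda+1)N\le T,\qquad D\sqrt T\le N,\qquad 16D^2\le N,\qquad 8\Lambda\le N.$$

**The chain.** Let $\varsigma(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Put

$$\varphi(t)=(t-1)_+^2,\qquad\Gamma(t)=\varsigma(t-1),\qquad\psi(t)=\varsigma((t+2)/5).$$

For $x\in\mathbb R^T$, with the convention $x_0=2$, define

$$q_i=\varphi(x_i)+\Gamma(x_{i-1})\psi(x_i),\qquad u_r=\sum_{r<i\le T}q_i\quad(0\le r\le T).$$

All partial derivatives of $q_i$ are nonnegative. So $\nabla u_r\ge\nabla u_{r'}\ge0$ coordinatewise when $r\le r'$. We need three estimates:

$$\langle\nabla u_r,\nabla u_{r'}\rangle\le C(1+u_{r'})\quad\text{if }r\le r',\tag{7}$$

$$\|\nabla u_r\|^2\ge c(1+u_r)\quad\text{if }r<T,\ x_r\ge2,\ x_{r+1}\ge-1,\tag{8}$$

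$$\langle\nabla u_r,x\rangle\le2u_r+3\|\nabla u_r\|_1.\tag{9}$$

Their proofs use $\varphi'^2=4\varphi$, $\Gamma^2\le\Gamma\le3\varphi$ and $\Gamma'\le3\varphi'$.

For (7), the two gradients agree in each coordinate $i>r'$, where they are at most $4\varphi'(x_i)+\Gamma(x_{i-1})$. The squares of these bounds sum to at most $C(1+u_{r'})$. Coordinate $r'$ contributes only if $x_{r'}\in(1,2)$, and then at most $C$.

For (8), $\partial_{r+1}u_r\ge\varphi'(x_{r+1})+\psi'(x_{r+1})\ge1/6$. In addition, $u_r\le1+4\sum_{i>r}\varphi(x_i)\le1+\|\nabla u_r\|^2$.

For (9), write $x_i\le3+(x_i-3)_+$. When $x_i>3$, only $\varphi$ contributes to the derivative, and $\varphi'(x_i)(x_i-3)\le2\varphi(x_i)$.

**Plans.** A *marker* is a pair $(r,s)$ with position $r\in\{0,\dots,T\}$ and scale $s\in\{1,2,4,\dots,T\}$. Its *price* is

$$p(r,s)=D^2s+u_r/s.$$

A *plan* consists of a final marker $(\rho,s_0)$, a set $I\subseteq\{1,\dots,k\}$, and a marker $(r_j,s_j)$ for each $j\in I$. Its value is

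$$V(x)=4p(\rho,s_0)+\sum_{j\in I}\big(\lambda_jr_j+p(r_j,s_j)\big)+\sum_{j\in\{1,\dots,k+1\}\setminus I}\lambda_j\rho.$$

For a distribution $\nu$ on plans, let $V_\nu=\mathrm E_\nu V$, and define the *load* of scale $s$ as $\omega_s=\mathrm E_\nu\#\{j\in I:s_j=s\}$. Call $\nu$ *admissible* if $\sum_s\omega_s^2\le1$. The admissible distributions form a compact convex set that does not depend on $x$. Define

$$P(x)=\min_{\nu\text{ admissible}}V_\nu(x)\ge0.$$

**Lemma 4.** *Suppose $P(x)\le N$ and $\nu$ is optimal at $x$. Then $\|\nabla V_\nu(x)\|\le CD$ and $\langle\nabla V_\nu(x),x\rangle\le CN$. If all $x_i\ge-1$, then also $\|\nabla V_\nu(x)\|\ge c$.*

*Proof.* **Step 1: markers in the support.** No plan in the support of $\nu$ can be improved by a change that increases no load.

Some supported plan has value at most $N$. The plan with the same final marker and $I=\emptyset$ has no load and has value at most $(\Lambda+1)N\le T$. So every supported plan has value at most $T$, and its markers satisfy $r<T$ and $u_r\le T^2$.

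Let $a_r=\min_sp(r,s)$, which is nonincreasing in $r$, and let $y_r=\max\{1,\sqrt{u_r}/D\}$. At a supported position, $y_r\le T$. Choosing a scale in $[y_r,2y_r)$ gives $a_r\le3D^2y_r$.

The final marker of a supported plan has price $a_\rho$. For $j\in I$ we have $r_j<\rho$, since otherwise removing $j$ from $I$ improves the plan. Now remove $j$ and move the final marker to $r_j$, with its best scale. This changes the value by at most $4a_{r_j}-p(r_j,s_j)$. Hence every supported marker has $p(r,s)\le4a_r\le12D^2y_r$, which implies

$$y_r/12\le s\le12y_r.\tag{10}$$

Lowering a marker's position from $r\ge1$ to $r-1$ saves at least $8$ and costs at most $4q_r$. So $q_r\ge2$, and therefore $x_r\ge2$. The latter also holds for $r=0$.

**Step 2: upper bounds.** Write $\nabla V_\nu=\sum_{r,s}w_{r,s}\nabla u_r/s$, where $w_{r,s}$ is the expected coefficient of $p(r,s)$. Put

$$w_s=\sum_rw_{r,s}=\omega_s+4\nu(s_0=s),$$

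so that $\sum_sw_s^2\le25$. By (10), a supported marker has $1+u_r\le CD^2s^2$. By (7), and because the scales are powers of two,

$$\|\nabla V_\nu\|^2\le CD^2\sum_{s,s'}w_sw_{s'}\frac{\min(s,s')}{\max(s,s')}\le CD^2.$$

Since all the gradients are nonnegative, (9) gives $\langle\nabla V_\nu,x\rangle\le2N+3\sqrt T\|\nabla V_\nu\|\le CN$.

**Step 3: lower bound.** Assume all $x_i\ge-1$. Two supported markers $(r,s)$ and $(r',s)$ with $r\le r'$ satisfy

$$\langle\nabla u_r,\nabla u_{r'}\rangle\ge\|\nabla u_{r'}\|^2\ge c(1+u_{r'})$$

by (8). If $s\ge16$, then (10) gives $y_{r'}>1$ and $u_{r'}\ge cD^2s^2$. Dropping the nonnegative terms between different scales, we obtain

$$\|\nabla V_\nu\|^2\ge cQ,\qquad Q:=\sum_{s\le8}w_s^2+D^2\sum_{s\ge16}w_s^2.$$

We show that $Q\ge1/9$. If $\sum_s\omega_s^2=1$, then $Q\ge1$.

Otherwise the constraint is slack. Every supported plan then minimizes $V(x)$ over *all* plans, since a little mass could be shifted to a better one. Put

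$$H_j=\min_r(\lambda_jr+a_r),\qquad\Psi(r)=4a_r+\sum_{j\le k}\min\{H_j,\lambda_jr\}+8r.$$

In each supported plan, $\rho$ minimizes $\Psi$, each marker has price $a_r$, and index $j\le k$ contributes $\min\{H_j,\lambda_j\rho\}$. Let $\rho_0$ be the smallest supported final position, and let $a=a_{\rho_0}$.

*Case 1: $H_j<\lambda_j\rho_0$ for all $j\le k-1$.* Every supported plan has $I\supseteq\{1,\dots,k-1\}$, so $\sum_sw_s\ge\sqrt m/D\ge1$. Cauchy–Schwarz gives $(\sum_sw_s)^2\le(4+m/D^2)Q$. Hence $Q\ge1/5$.

*Case 2: there is a first $i\le k-1$ with $H_i\ge\lambda_i\rho_0$.* The ratio $H_j/\lambda_j$ is nondecreasing in $j$, so

$$\Psi(\rho_0)=4a+\sum_{j<i}H_j+2\lambda_i\rho_0.$$

Take any supported plan. Let $(r,s)$ be its marker with index $i+1$ if $i+1\in I$, and its final marker otherwise. We claim that $a/4\le a_r\le2a$.

Index $i+1$ contributes at most $H_{i+1}\le\lambda_{i+1}\rho_0+a$. Thus $\lambda_{i+1}r\le\lambda_{i+1}\rho_0+a$, and

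$$\Psi(r)\le4a_r+\sum_{j<i}H_j+(\lambda_i\rho_0+a)+2\lambda_{i+1}r\le\Psi(\rho_0)+4a_r-a.$$

Since $\rho_0$ minimizes $\Psi$, we get $a_r\ge a/4$.

If $r\ge\rho_0$, then $a_r\le a$. If $r<\rho_0$, then $i+1\in I$, so $a_r\le a+\lambda_{i+1}(\rho_0-r)$. The inequality $\lambda_i\rho_0\le H_i\le\lambda_ir+a_r$ bounds the last term by $a_r/2$. So $a_r\le2a$, which proves the claim.

By (10), $D^2s\le a_r\le36D^2s$. Every supported plan therefore has a marker with scale in $[a/(144D^2),\,2a/D^2]$. This interval contains at most nine scales, and their weights $w_s$ sum to at least $1$. Hence $Q\ge1/9$. ∎

**Smoothing.** Let $\mathcal K=[-1,\infty)^T$. For a small absolute constant $\tau>0$, define

$$f(x)=\max\{0,\ N-P(x),\ N-x_1\}+\mathrm{dist}(x,\mathcal K),\qquad\bar f(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\tau}\Big\}.$$

Let $\mathcal B_t=\{x:|x_i|<1/2\text{ for all }i\ge t\}$, so that $\mathcal B_t=\mathbb R^T$ for $t>T$.

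**Lemma 5.** *The function $\bar f$ is $C$-smooth and $CD$-Lipschitz, and it has the following properties.*

*(a) $\max\{0,N-\|x\|-1\}\le\bar f(x)\le N+2\|x\|$.*

*(b) At each point, $\|\nabla\bar f\|\ge c$ or $\bar f\le\|\nabla\bar f\|^2$.*

*(c) $\langle\nabla\bar f(x),x\rangle\ge-C_1N\|\nabla\bar f(x)\|$.*

*(d) On $\mathcal B_t$, for $1\le t\le T$, the function $\bar f$ depends only on $x_1,\dots,x_t$. There, $|\partial_t\bar f|\le C$ and $\bar f\ge N-\Lambda t-4D^2$.*

*Proof.* Each admissible $V_\nu$ is a constant plus a combination of the $q_i$ with coefficients in $[0,6]$. Each coordinate appears in at most two of the $q_i$. So $V_\nu$ is $C_0$-smooth, and $|\partial_iV_\nu(y)|\le C(1+|y_i|)$. In particular, $f+\frac{C_0}2\|\cdot\|^2$ is convex.

For such a function and $\tau\le1/(2C_0)$, the following facts about the Moreau envelope are standard [15, 16]. The minimizer $y=y(x)$ is unique and $2$-Lipschitz in $x$, and

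$$g:=\nabla\bar f(x)=(x-y)/\tau\in\partial f(y).$$

This gives smoothness. The subdifferential of the maximum in $f$ is the convex hull of the active gradients, by Danskin's formula. Thus

$$g=-\alpha\nabla V_\nu(y)-\alpha'e_1+\zeta,$$

where $\nu$ is optimal at $y$ and $\zeta$ is a subgradient of $\mathrm{dist}(\cdot,\mathcal K)$ at $y$. These terms satisfy the following conditions.

- $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$, with equality if the maximum is positive.
- $\alpha>0$ only if $P(y)\le N$, and $\alpha'>0$ only if $y_1\le N$.
- $\zeta\le0$ coordinatewise, $\langle\zeta,y\rangle\ge0$ and $\|\zeta\|\le1$. If $y\notin\mathcal K$, then $\|\zeta\|=1$.

Lemma 4 gives $\|g\|\le CD$. All three parts of $g$ are coordinatewise nonpositive, so they cannot cancel. Hence $\|g\|\ge1$ if $y\notin\mathcal K$, and Lemma 4 gives $\|g\|\ge c(\alpha+\alpha')$ in all cases.

If $f(y)>0$, it follows that $\|g\|\ge c$. Otherwise $\bar f(x)=\tau\|g\|^2/2$. This proves (b). For (c),

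$$\langle g,x\rangle\ge\langle g,y\rangle\ge-CN(\alpha+\alpha')\ge-C_1N\|g\|.$$

Part (a) follows from $\max\{0,N-x_1\}\le f(x)\le N+2\|x\|$.

For (d), note that $|g_i|\le C(1+|y_i|)$. Choose $\tau$ so small that $|x_i-y_i|\le(1+|y_i|)/5$. Then $x\in\mathcal B_t$ implies $|y_i|<1$ for $i\ge t$. Near $y$, all $q_i$ with $i>t$ vanish, and $f$ does not depend on the coordinates after $t$. So $g_i=0$ for $i>t$, and $|g_t|\le C$. Since $\mathcal B_t$ is a product of intervals, the claim about dependence follows. Finally, the plan with final marker $(t,1)$ and $I=\emptyset$ gives $P(y)\le\Lambda t+4D^2$. ∎

#### A.1.3 Proof of the Lower Bounds

**The two risks.** Let $U\in\mathbb R^{d\times T}$ have uniformly random orthonormal columns $U_i$. Put $R_0=2C_1N$, $R=C_2DN$ and $\chi(\theta)=\varsigma(2-\|\theta\|/R)$. Define

$$G(\theta)=\frac{(\|\theta\|-R_0)_+^2}{2N},\qquad F(\theta)=G(\theta)+\chi(\theta)\bar f(U^\top\theta).$$

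The function $G$ carries no information about $U$.

The cutoff $\chi$ vanishes for $\|\theta\|\ge2R$, is $(C/R)$-Lipschitz and is $(C/R^2)$-smooth. By Lemma 5, $F$ is $C$-smooth and $\|\nabla F-\nabla G\|\le C_3D$, where $C_3\ge1$ does not depend on $C_2\ge1$. Fix $C_2$ so that $(R-R_0)/N\ge2C_3D$. For $\|\theta\|\ge R$ we then have

$$F(\theta)\ge N,\qquad\|\nabla F(\theta)\|\ge\|\nabla G(\theta)\|/2\ge1.\tag{11}$$

We next verify the inequality

$$F\le CN\|\nabla F\|^2.\tag{12}$$

Everywhere, $G=N\|\nabla G\|^2/2$ and $\|\theta\|\le R_0+N\|\nabla G\|$. Lemma 5(a) therefore gives $\bar f(U^\top\theta)\le CN(1+\|\nabla G\|)$. Together with (11), this proves (12) for $\|\theta\|\ge R$.

For $\|\theta\|\le R$, we have $\nabla F=Ug+\nabla G$ with $g=\nabla\bar f(U^\top\theta)$. The vector $\nabla G$ points radially outward and vanishes for $\|\theta\|\le R_0$. Lemma 5(c) gives $\langle Ug,\nabla G\rangle\ge-\|g\|\|\nabla G\|/2$, so

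$$\|\nabla F\|^2\ge\tfrac12\big(\|g\|^2+\|\nabla G\|^2\big).$$

Either alternative in Lemma 5(b) now yields (12). Since $F$ is nonnegative and coercive, (12) also shows that $F_*=0$.

**The oracle.** For a query $\theta$, let $x=U^\top\theta$ and let $t\ge1$ be minimal with $x\in\mathcal B_t$. Obtain $x'$ from $x$ by zeroing the coordinates $i\ge t$. Set

$$g_0=\nabla G(\theta)+\bar f(x')\nabla\chi(\theta)+\chi(\theta)\sum_{i<t}\partial_i\bar f(x')U_i.$$

The oracle draws $Z\sim\mathrm{Bernoulli}(p)$ and returns $g_0+(Z/p)(\nabla F(\theta)-g_0)$, which is unbiased.

If $t>T$, then $g_0=\nabla F(\theta)$. Otherwise, by Lemma 5(d), zeroing the coordinates after $t$ changes neither $\bar f$ nor $\nabla\bar f$. Zeroing $x_t$ then changes each by at most $C$, and $|\partial_t\bar f(x')|\le C$. So $\|\nabla F-g_0\|\le C$, and the variance is at most $C(1/p-1)$.

**Progress.** Consider an algorithm with $n\le N/(64\Lambda p)$ queries, and treat its output as query $n+1$. Condition on its random seed and on $Z_1,\dots,Z_n$. Put $t_j=1+\sum_{i<j}Z_i$.

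Define an auxiliary run in which the $j$-th answer is computed with the columns $U_i$, $i\ge t_{j+1}$, replaced by zero. Its $j$-th query $\theta_j$ depends only on the columns before $t_j$. Given those columns, each later column is uniform on a sphere in a space of dimension at least $d-T$.

By Chebyshev's inequality and a union bound, the following event has probability at least $1-16(n+1)TR^2/(d-T)$:

$$U^\top\theta_j\in\mathcal B_{t_j}\quad\text{for every }j\le n+1\text{ with }\|\theta_j\|\le2R.$$

Choose $d$ so that this probability is at least $7/8$.

On this event, the auxiliary and true runs agree by induction. If $\|\theta_j\|>2R$, both answers equal $\nabla G(\theta_j)$. Otherwise both runs compute the same $t\le t_j$. The answer uses only the columns before $t$ when $Z_j=0$, and only the columns up to $t$ when $Z_j=1$. None of these columns was replaced.

By Markov's inequality, $t_{n+1}\le1+N/(8\Lambda)\le N/(4\Lambda)$ with probability at least $7/8$. Lemma 5(d) and (11) now give

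$$\Pr\big(F(\hat\theta)\ge N/2\big)\ge3/4.\tag{13}$$

In particular, $\mathrm EF(\hat\theta)>N/4$ for some fixed $U$.

**Scaling.** Let $C_4$ bound both the smoothness of $F$ and the constant in (12). Set

$$N=\frac{\kappa}{2C_4^2},\qquad a=\frac{4\varepsilon}N,\qquad b^2=\frac{aC_4}L.$$

Replace $F$ and $G$ by $aF(\cdot/b)$ and $aG(\cdot/b)$, and rescale the oracle accordingly. The target is now $L$-smooth and $\mu$-PL, and the expected excess risk above exceeds $\varepsilon$. Gradients are multiplied by $a/b=\sqrt{8C_4\mu\varepsilon}$. Assumptions 1 and 2 therefore hold with

$$D=\min\Big\{\sqrt m,\ \frac{c\Delta}{\sqrt{\mu\varepsilon}}\Big\},\qquad\frac1p=1+\frac{c\sigma^2}{\mu\varepsilon}.$$

The restriction on $\varepsilon$ ensures $D\ge1$. Since $k\le3+C\beta$,

$$n_{\rm data}>\frac N{64\Lambda p}\ge c\,n_0e^{-C\beta}.$$

This completes the proof of Theorem 2. ∎

**The model alone.** Take $D=\sqrt m$, so that $\Lambda=32$. Before scaling, keep $F$ and the oracle, but use the pre-training risk

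$$G'(\theta)=F(\theta)-\langle\nabla F(0),\theta\rangle+C_5\sqrt{1+\|\theta\|^2}.$$

Lemma 5(d) with $t=1$ gives $\|\nabla F(0)\|\le C$. Lemma 5(a) and (11) give $F(\theta)\ge F(0)-\|\theta\|-1$. Using smoothness for $\|\theta\|\le1$, we obtain

$$F(\theta)-F(0)-\langle\nabla F(0),\theta\rangle\ge-C\min\{\|\theta\|^2,\|\theta\|\}.$$

For a large absolute constant $C_5$, the origin is therefore the unique minimizer of $G'$. Also $\|\nabla F-\nabla G'\|\le C$, which becomes $C\sqrt{\mu\varepsilon}\le\Delta$ after scaling.

The learner receives $\theta_p=0$, which carries no information about $U$. So (13) applies and gives $n_{\rm model}\ge c\,n_0$. This completes the proof of Lemma 2. ∎

#### A.1.4 Proof of Corollary 1

**Lower bound.** Continue $G$ linearly in $\|\theta\|$ beyond radius $2R$. Then $F$ is $C$-smooth and $CD$-Lipschitz, and $F(0)-\inf F\le N$. The bounds (11) and (13) still hold, and (12) holds for $\|\theta\|\le R$. Hence $\mathrm E\|\nabla F(\hat\theta)\|\ge c$ whenever $n\le N/(64\Lambda p)$.

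Rescale so that gradients are multiplied by $C\varepsilon$ and the smoothness is $L$. Values are then multiplied by $C\varepsilon^2/L$. Taking $N=cN_*$, $D=\min\{\sqrt m,cM/\varepsilon\}$ and $1/p=1+c\sigma^2/\varepsilon^2$ gives the claim.

**Upper bound.** For $\beta_*<1$, SGD suffices [9]. For $\beta_*\ge1$, run $\mathrm{Leap}(J,0)$ on $F$ with

$$J=\Big\lfloor\frac{\log_2N_*}{10}\Big\rfloor,\quad\gamma=\frac\varepsilon{16},\quad D=\frac M\gamma,\quad h=\frac{8A}{\gamma2^J},\quad B=\Big\lceil\frac{Lh}\gamma\Big\rceil.$$

Compute scores as in A.1.1, with $G=\widetilde G=0$ and $M$ in place of $\Delta$. A move consists of $B$ normalized gradient steps of length $\ell=h/B$, with batch size $1+\lfloor\sigma^2/\gamma^2\rfloor$. A step at $z$ decreases $F$ by at least $\ell(\|\nabla F(z)\|-3\gamma)$ in conditional expectation.

Since $M\le\varepsilon\sqrt{\log N_*}$, the earlier Chebyshev estimates apply. With probability at least $1-CN_*^{-1/10}$, all scores have error at most $1/(4J)$, and the martingale part of every move has absolute value at most $\gamma h$. On this event, Lemma 3 gives the stated query bound.

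The move that causes the halt decreases $F$ by less than $2\gamma h$. So the average gradient norm at the starting points of its $B$ steps is at most $6\gamma<\varepsilon/2$. Output one of these points uniformly at random. If the budget is exceeded or no halt occurs, output $0$. The exceptional event contributes at most $CMN_*^{-1/10}\le\varepsilon/2$ to the expected gradient norm. ∎
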